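# THE PRICE OF AN UNKNOWN PRIOR: WHEN TO STOP EXPLORING IN A RELIABILITY MODEL OF RESEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A research agent must divide its budget between proposing new ideas and measuring old ones again. The best division depends on a proposal distribution that the agent does not know. We determine the cost of this ignorance in the reliability model of *The Novelty Trap*, for an agent that knows the reliability and its budget and observes the population correlations of the constructs it has proposed. The *price* is the best achievable worst-case ratio between the expected $R^2$ of a clairvoyant allocation with budget $K$ and that of the agent.

For uncorrelated constructs and priors that never favour a weaker construct, the price converges as $K\to\infty$ to an explicit function of the reliability, lying between 1 and 2. It is attained by exploring past the apparent optimum by a prescribed margin. For arbitrarily correlated constructs, the price is $\Theta(\log K)$ at every fixed reliability in $(0,1)$, even under a uniform prior. If the agent has budget $(1+\varepsilon)K$ for fixed $0<\varepsilon\le1$ and repeat effort is divisible, the price with correlated constructs converges to exactly $1+\ln\frac{1+\varepsilon}{2\varepsilon}$. This limit does not depend on the reliability, and an agent that attains it decides when to stop exploring before seeing any result.

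## 1 INTRODUCTION

Every empirical research programme reaches a point at which improving its existing measurements is worth more than adding another idea. An automated agent has to locate that point from its own results. If it switches too early, it misses ideas it would have reached. If it switches too late, it cannot afford to measure the good ones well.

Suppose an agent is explaining stock returns from earnings calls. Its first twenty hypotheses include three useful ones, and the next twenty include none. Further search may be wasted, or an exceptional idea may still be ahead. There is also a third possibility. A later hypothesis may be useless alone but cancel a nuisance component of an earlier one, so that precise measurement of the pair becomes valuable.

Anonymous (2026) found that forbidding repetition can lower the joint value of an LLM's hypotheses, and explained this with a model of uncorrelated constructs and noisy measurements. That paper compares two fixed policies, independent restarts and no-repeat sampling. It leaves open the design of an agent that decides for itself when to explore and when to repeat. It also reports that its constructs are substantially correlated.

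We solve the minimax form of this design problem for large budgets, with and without correlation. The agent knows the reliability and the budget, and sees population correlations for the constructs it has proposed. We compare it with a clairvoyant who sees the whole proposal sequence and pays the same costs. Our lower bounds also hold against an ordinary agent that merely knows the instance.

There are three contributions:

- **An optimal agent for uncorrelated constructs.** Over priors that never favour a weaker construct, we find the exact limiting price at every reliability and an agent that attains it (Section 4).
- **The price under arbitrary correlation.** At equal budgets the price is $\Theta(\log K)$. With a fixed fractional surplus and divisible effort we find its exact limit. Doubling the budget is necessary and sufficient to lose nothing in the worst case (Section 5).
- **The role of cancellation.** Under a uniform prior, the price is bounded independently of $K$ against scores in which the constructs cancel by a bounded factor (Proposition 2).

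## 2 Related work

**Breadth and repeated measurement.** The allocation question goes back to the bandwidth–fidelity tradeoff (Cronbach & Gleser, 1965). Moreno-Bote et al. (2020) study breadth against depth with a known prior. Sabato & Kalai (2013) allocate repeated judgments over a given pool of features and show that greedy allocation is optimal when the features are uncorrelated. In our problem the pool must first be discovered, out of the same budget. Karim & Keon (2026) study experimentally how LLM agents divide measurements between exploration and confirmation.

**Prior-free stopping.** Competitive analyses exist for online search and one-way trading (El-Yaniv et al., 2001), exploration against exploitation (Langford et al., 2002) and selection from an unknown distribution (Correa et al., 2019). For $k$ improving arms and horizon $T$, Li (2026) obtains the optimal ratio $\Theta(\sqrt k+k/T)$. These models reward a selected option or a sum of separate payoffs. They do not cover the joint value of correlated measurements, and we know of no earlier determination of the price in either of our settings.

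**Borrowed ideas.** Stopping after a proportional fall from a running maximum appears in Shepp & Shiryaev (1993). Logarithmic randomisation is familiar from one-way trading, and rare large payoffs are a standard device in prophet inequalities. Suppressor variables are a known obstacle in subset selection (Das & Kempe, 2008). The random restriction in Proposition 2 is a form of Maurey's argument (Pisier, 1981). The new steps are a link between a fall in value and coverage of unseen constructs (Lemma 3), a two-moment criterion for random reserves (Lemma 4), and a stationary proposal law that hides whether cancellation is possible (Appendix C).

## 3 The allocation problem

**Constructs and measurements.** An instance has standardised constructs $F_1,\dots,F_N$, with $N>K$, and a standardised outcome $y$. The constructs have correlation matrix $\Sigma$ and utilities $u_i=\operatorname{corr}(F_i,y)$. Fix a reliability $\rho\in(0,1)$ and put $\nu=(1-\rho)/\rho$.

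Effort $m\ge1$ on a construct yields that construct plus an error of variance $\nu/m$. Errors are uncorrelated with each other, the constructs and $y$. For integer $m$ this is the mean of $m$ parallel items. We write $m=1+x$ and call $x$ the *repeat effort*. It may be any nonnegative real unless we specify whole measurements.

The value of a set $S$ with repeat efforts $x$ is its population $R^2$:

$$V(S,x)=\max_{a\in\mathbb R^S}\Big\{2a^\top u-a^\top\Sigma a-\nu\sum_{i\in S}\frac{a_i^2}{1+x_i}\Big\}.\tag{1}$$

The expression in braces is the value of the *score* $a$. If $\Sigma=I$, then $V=\sum_iu_i^2m_i/(m_i+\nu)$, the Spearman–Brown value used by Anonymous (2026).

**Proposals and agents.** New constructs arrive by successive sampling without replacement from a positive prior $p$. The prior is *informative* if $u_i^2>u_j^2$ implies $p_i\ge p_j$. This includes $p_i\propto|u_i|^\kappa$ for every $\kappa\ge0$.

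Exploring the next construct costs one unit and provides its first measurement. The agent then learns its correlations with $y$ and with earlier constructs. Repeat effort is charged at the same rate. The agent may randomise. It knows $\rho$ and $K$, but not the instance. Repeat effort reveals no further correlations, so we may assume that the agent explores first and then spends the remainder optimally.

**The price.** Let $S_t$ be the first $t$ constructs proposed. The clairvoyant value is

$$V_K^*=\max_{t\le K}\ \max_{\sum x_i\le K-t}V(S_t,x).$$

It dominates both no-repeat sampling and restarts, since the distinct constructs of a restart run appear in successive-sampling order. Give the agent budget $(1+\varepsilon)K$. Its *price* on a class of instances is the supremum of $\mathbb EV_K^*/\mathbb EV_{\rm agent}$ over instances with $\mathbb EV_K^*>0$. The price of the class is the infimum over agents. An *informed* agent knows the instance but not the proposal order, and has budget $K$.

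Drawing the list of constructs i.i.d. and using the uniform prior produces an i.i.d. proposal stream. A guarantee on every list averages to the same guarantee on that stream. We may therefore prove lower bounds using i.i.d. streams.

## 4 Uncorrelated constructs: exploring past the peak

**One constant determines the price.** Call $w_i=u_i^2$ the *weight* of construct $i$. With $\Sigma=I$ the value is $\sum_iw_ig(x_i)$, where $g(x)=(1+x)/(1+x+\nu)$. We allow any continuous, concave, nondecreasing $g$ with

$$g(0)>0,\qquad g(\infty)=1,\qquad g(x)\le(1+x)g(0).$$

This covers whole measurements: interpolate linearly between integers, so that an integer budget has an integer optimal allocation. Define

$$\beta=\sup_{0<x'\le x}\ \frac{x'}{x}\Big(\frac{g(x)}{g(x')}-1\Big).\tag{2}$$

Concavity gives $0\le\beta\le1$.

**Theorem 1 (Uncorrelated constructs).** *Fix $g$ and let $\varepsilon=0$. For uncorrelated constructs and informative priors, the price converges to $1+\beta$ as $K\to\infty$. The drawdown agent below attains this limit. The lower bound already holds for uniform priors, and with the best informed agent in place of the clairvoyant.*

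**The drawdown agent.**

1. Explore $\lceil K^{0.8}\rceil$ constructs. Let $\bar w$ be the $\lceil K^{0.7}\rceil$-th largest of their weights. Call a later construct *ordinary* if its weight is at most $\bar w$. All other constructs, including the initial ones, are *exceptional*.
2. After the $t$-th ordinary construct, compute the best value $G_t$ of these $t$ constructs with total repeat effort $K-t$. Stop exploring when
$$(1+\beta)G_t+6K^{0.6}\bar w<\max_{s\le t}G_s,\tag{3}$$
or when only $\lceil K^{0.97}\rceil$ units of budget remain.
3. Spend the remainder optimally.

The agent thus continues until the value of stopping, computed on the ordinary constructs, has fallen by a factor of about $1+\beta$. Such a fall certifies that each exceptional construct within the clairvoyant's reach has had probability at least $1/(1+\beta)$ of being proposed.

**Values of the price.** For the Spearman–Brown curve, put $m=1+x$ and $m'=1+x'$. The expression in (2) becomes $\nu(m'-1)(m-m')/\{(m-1)m'(m+\nu)\}$, which is largest at $m'=\sqrt m$. Hence

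$$\beta=\max_{r\ge1}\ \frac{r-1}{r+1}\cdot\frac{\nu}{\nu+r^2}.$$

The limiting price rises from 1 to 2 as $\rho$ falls from 1 to 0. At the estimate $\rho=0.53$ of Anonymous (2026), it is about 1.06, or 1.07 with whole measurements. By comparison, no-repeat sampling has limiting price $1/\rho\approx1.89$, attained when only the first construct is useful. Restarts have unbounded price, as equal utilities and a concentrated prior show.

Exploring past the peak is necessary when reliability is low.

**Proposition 1 (The cost of stopping at the peak).** *Take the Spearman–Brown curve with $\nu\ge1$. Consider i.i.d. uncorrelated constructs whose weights are $0$ or $w$ with equal probability. If an agent is asymptotically optimal on these streams, uniformly in $w$, then its price in the setting of Theorem 1 is at least $(1+\sqrt\nu)/2-o(1)$.*

Both results are proved in Appendix A.

## 5 Correlated constructs: when results cannot time the switch

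**Theorem 2 (Arbitrary correlation).** *Fix $\rho\in(0,1)$, and allow all correlation matrices and priors.*

*(a) For fixed $0<\varepsilon\le1$, the price converges as $K\to\infty$ to*
$$P(\varepsilon)=1+\ln\frac{1+\varepsilon}{2\varepsilon}.$$
*It is at most $P(\varepsilon)$ for every $K$.*

*(b) For $\varepsilon=0$ and all sufficiently large $K$, the price lies between $c\ln K$ and $2+\ln K$, where $c>0$ is an absolute constant.*

*The lower bounds already hold for uniform priors, and with the best informed agent in place of the clairvoyant.*

**The random-reserve agent.** In (a), the agent draws $b$ before it starts. It takes $b=0$ with probability $1/P(\varepsilon)$. The rest of the law has density $1/\{P(\varepsilon)(b+\varepsilon K)\}$ on $[\varepsilon K,K]$. The agent explores $\lfloor K-b\rfloor$ constructs and spends the remainder optimally. It uses its observations to choose what to repeat, but using them to choose when to stop cannot improve the limiting guarantee.

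**Whole measurements.** The lower bounds persist, because the informed agent in Appendix C assigns repeat efforts that tend to infinity. The upper bounds at most double, because $\lfloor m\rfloor\ge m/2$ and doubling a score's variance halves its $R^2$. An agent with budget $2K$ can explore $K$ constructs and then copy the clairvoyant's allocation. Since $P(\varepsilon)>1$ for $\varepsilon<1$, no smaller multiple of $K$ suffices under either convention.

**Cancellation drives the loss.** The hard instances need scores in which large components nearly cancel. Say that a score has *cancellation at most $\chi$* if $\sum_ia_i^2\le\chi\,a^\top\Sigma a$. Every score qualifies with $\chi=1/\lambda_{\min}(\Sigma)$ when $\Sigma$ is invertible. Nonnegative scores on nonnegatively correlated constructs qualify with $\chi=1$.

**Proposition 2 (Bounded cancellation).** *Let the prior be uniform, $\varepsilon=0$ and $\chi\ge1$. Restrict the clairvoyant to scores with cancellation at most $\chi$. Then an agent that knows $\chi$ has price at most $6+\ln\chi$, for every $K\ge2$ and every $\rho$.*

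The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

## 6 DISCUSSION AND LIMITATIONS

**Implications for agent design.** A rule that stops when the observed return to exploration falls below the return to repetition gives no weight to rare ideas that have not yet appeared. For uncorrelated constructs, Theorem 1 gives the optimal allowance for them, and its cost is small at moderate reliability. When constructs can nearly cancel, observed progress is no longer a safe guide to timing. Randomising the reserve and adding budget then give the best worst-case guarantee.

**Limitations.** We assume population correlations, a known common reliability and a proposal law that feedback does not change. The error terms in Theorem 1 and in the lower bounds decay slowly, so these results say little about runs of sixty proposals. The criterion is relative and worst-case, and many of the hard instances have small absolute $R^2$. We do not determine the constant in Theorem 2(b), or the exact analogue of Theorem 2(a) for whole measurements. No LLM experiments were run.

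**Conclusion.** In this model and for large budgets, not knowing an informative prior costs less than a factor of two when constructs are uncorrelated. With arbitrary correlation, the cost at equal budgets grows logarithmically, even if the prior is uniform.

## A UNCORRELATED CONSTRUCTS

**Setup.** The assumptions on $g$ make it 1-Lipschitz. Definition (2) says that

$$g(x)\le(1+\beta/\theta)\,g(\theta x)\qquad(x\ge0,\ 0<\theta\le1).\tag{4}$$

Generate the proposal order by independent exponential clocks with rates $p_i$. Condition on the set $S_K$ and on the time of the $(K+1)$-th arrival. The clocks in $S_K$ are then independent, with densities proportional to $e^{-p_iz}$ on a common interval. The same holds for the remaining clocks after further conditioning on a fixed number of initial arrivals and their times.

Index $S_K$ so that both $w_i$ and $p_i$ are nonincreasing, and put $W=\sum_{i\in S_K}w_i$. Since $V_K^*\ge g(0)W$, errors of order $o(W)$ are harmless. All error terms in the upper bound are uniform over instances and over the conditioning.

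**Lemma 1 (Ordered arrivals).** *Let $A_i$ be the distribution functions of such clocks. Fix a nonempty set $I$ of them and measure time by $n=\sum_{i\in I}A_i(z)$.*

*(a) If $p_j\ge p_i$, then $A_j/A_i$ is nonincreasing, and $A_j\ge A_i$.*

*(b) If $\varphi$ is nondecreasing, then $\sum_{i\in I}A_i\varphi(w_i)$ is concave in $n$.*

*(c) If $p_j\ge p_i$ for all $i\in I$, then $A_j$ is concave in $n$.*

*Proof.* Write the densities as $c_ie^{-p_iz}$. In (a), the density ratio is nonincreasing, so the ratio of the integrals is too. It equals 1 at the right endpoint.

In (b), the derivative in $n$ is the mean of $\varphi(w_i)$ under probabilities proportional to $c_ie^{-p_iz}$. Its derivative in $z$ is $-\operatorname{Cov}(p_i,\varphi(w_i))$. This is nonpositive because the two sequences are similarly ordered.

In (c), the derivative in $n$ is $c_j/\sum_{i\in I}c_ie^{(p_j-p_i)z}$, which is nonincreasing. □

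For weights in $[0,\bar w]$, masses $A_i\ge0$ and $B\ge0$, define

$$\Phi(A,B)=\sup\Big\{\sum_iA_iw_ig(x_i):\sum_iA_ix_i\le B\Big\},\qquad\varphi_v(w)=\sup_{x\ge0}\{wg(x)-vx\}.$$

For $v\ge0$, the function $\varphi_v$ is nondecreasing and $0\le\varphi_v(w)\le w$.

**Lemma 2 (Duality).** *The function $\Phi$ is concave, nondecreasing and $\bar w$-Lipschitz in $B$, and*
$$\Phi(A,B)=\min_{0\le v\le\bar w}\Big\{vB+\sum_iA_i\varphi_v(w_i)\Big\}.$$
*In particular, it is nondecreasing in each $A_i$.*

*Proof.* The first three properties follow from those of $g$. They give a supergradient $v\in[0,\bar w]$ at $B$. For this $v$,
$$\Phi(A,B)-vB=\sup_{B'\ge0}\{\Phi(A,B')-vB'\}=\sum_iA_i\varphi_v(w_i).$$
For any other $v\ge0$, the first equality becomes "$\le$". □

**The initial phase.** Put $t_0=\lceil K^{0.8}\rceil$, $h=\lceil K^{0.7}\rceil$ and $H=\lceil4hK/t_0\rceil$. Consider the time at which the expected number of arrivals is $t_0/2$. By Lemma 1(a), the expected number of arrivals among the top $H$ constructs is then at least $Ht_0/(2K)\ge2h$.

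By Chebyshev's inequality, with probability $1-o(1)$ at most $t_0$ constructs have arrived, including at least $h$ of the top $H$. In that case $\bar w\ge w_H$, so $S_K$ contains at most $t_0+H=O(K^{0.9})$ exceptional constructs. Also $\bar w\le W/h$.

Condition on such an initial phase. Let $I$ be the set of ordinary constructs in $S_K$, and use the time $n\in[0,|I|]$ of Lemma 1 for the remaining clocks. Define

$$\mathcal G(n)=\Phi\big((A_i(n))_{i\in I},\,K-n\big).$$

This function is nonnegative. It is concave by Lemmas 1(b) and 2.

**Lemma 3 (A fall in value certifies coverage).** *Suppose $n'<n$ and $\mathcal G(n')>(1+\beta)\mathcal G(n)$. Then $A_j(n)\ge1/(1+\beta)$ for every exceptional $j\in S_K$ outside the initial phase.*

*Proof.* Such a construct has $w_j>\bar w$, so $p_j\ge p_i$ for all $i\in I$. Also $n'>0$, because $\mathcal G(0)=0$. Put

$$B=K-n,\qquad D=n-n',\qquad\alpha=\frac{A_j(n')}{A_j(n)},\qquad\theta=\frac{\alpha B}{B+D}.$$

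Lemma 1(a) gives $A_i(n')/\alpha\le A_i(n)$ for $i\in I$. If $x$ is feasible for $\mathcal G(n')$, then $\theta x$ is feasible for masses $A_i(n')/\alpha$ and budget $B$. By (4) and monotonicity in the masses,

$$\mathcal G(n')\le\alpha(1+\beta/\theta)\,\mathcal G(n)=(\alpha+\beta+\beta D/B)\,\mathcal G(n).$$

The hypothesis therefore forces $(1-\alpha)B/D<\beta$. By Lemma 1(c) and $|I|-n\le B$,

$$1-A_j(n)\le B\,\frac{A_j(n)-A_j(n')}{D}=\frac{(1-\alpha)B}{D}A_j(n)\le\beta A_j(n).\qquad\square$$

**Proof of Theorem 1, upper bound.** Let $X_i(n)$ indicate that construct $i$ has arrived by time $n$. With probability $1-o(1)$,

$$\Big|\sum_{i\in I,\ i\le r}\big(X_i(n)-A_i(n)\big)\Big|\le K^{0.6}\quad\text{for all }r\text{ and }n.\tag{5}$$

To see this, apply Hoeffding's inequality with deviation $K^{0.6}-1$ at integer $n$ and take a union bound. Monotonicity extends the bound to all $n$, since the expected counts are 1-Lipschitz.

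Assume (5), and let $t(n)=\sum_{i\in I}X_i(n)$. Lemma 2 and summation by parts give

$$|G_{t(n)}-\mathcal G(n)|\le\eta:=2K^{0.6}\bar w=o(W).$$

Let the agent stop at time $n$, holding $\tau$ ordinary constructs. Rule (3) was not triggered before $\tau$, and $G_\tau\ge G_{\tau-1}-\bar w$. Hence $\max_{s\le\tau}G_s\le(1+\beta)G_\tau+o(W)$. There are two cases.

*The stop is caused by (3).* The tolerance in (3) is $3\eta$ and $1+\beta\le2$, so $\mathcal G(n')>(1+\beta)\mathcal G(n)$ for some $n'<n$. By concavity, $\mathcal G$ is nonincreasing after $n$. Lemma 3 gives $A_j(n)\ge1/(1+\beta)$ for every exceptional $j$ outside the initial phase.

*The stop is caused by the budget.* Then $\tau=K-o(K)$, so $n=K-o(K)$. Concavity gives $\mathcal G\le(K/n)\mathcal G(n)$ at all later times, and $A_j(n)\ge n/K$ for those $j$.

In both cases,

$$\max_{s\le|I|}G_s\le(1+\beta)G_\tau+o(W),\tag{6}$$

and $A_j(n)\ge c_K$ for a deterministic $c_K=1/(1+\beta)-o(1)$. Thus $j$ is explored whenever (5) holds and its clock falls below its $c_K$-quantile. Every exceptional construct is therefore explored with probability at least $1/(1+\beta)-o(1)$.

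One allocation available to the agent gives repeat effort $\lfloor K^{0.04}\rfloor$ to each exceptional construct held. This collects a fraction $1-o(1)$ of their weights. Including exploration, these constructs cost $O(K^{0.94})$, which is $o(K-\tau)$ because $K-\tau\ge K^{0.97}$. By concavity in the budget, the remainder earns $(1-o(1))G_\tau$ from the ordinary constructs.

Finally, $V_K^*$ is at most the total exceptional weight plus $\max_sG_s$. With (6), this gives $\mathbb EV_{\rm agent}\ge\mathbb EV_K^*/(1+\beta)-o(W)$ under the conditioning. The excluded events cost $o(W)$ in expectation. Averaging over the conditioning completes the proof. □

**Proof of Theorem 1, lower bound.** We may assume $\beta>0$. Choose $0<x'<x$ with $g(x')<g(x)$, and put

$$q=\frac1x\Big(\frac{g(x)}{g(x')}-1\Big)\in(0,1],\qquad\Gamma(t)=t\,g\Big(\frac{1-t}{qt}\Big).$$

We use two i.i.d. streams. In stream 0, each weight is 1 with probability $q$ and 0 otherwise. Stream 1 replaces each weight independently by $K^6$ with probability $K^{-3}$. Weights are expressed in a common unit, small enough that every list has total weight at most 1.

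Suppose the agent explores $tK$ constructs in expectation on stream 0. By Wald's identity it finds $qtK$ useful ones in expectation. With $k$ useful constructs and repeat budget $B$, its value is at most $kg(B/k)$, which is jointly concave in $(k,B)$. Its expected value is therefore at most $Kq\Gamma(t)$. Conversely, exploring a fixed fraction $t$ earns $(1-o(1))Kq\Gamma(t)$, by the law of large numbers.

Put $t_1=1/(1+qx)$ and $t_2=1/(1+qx')$, so that $t_1<t_2$. Then

$$\Gamma(t_1)=g(x'),\qquad\Gamma(t_2)=t_2\,g(x').$$

Since $\Gamma$ is concave, $\Gamma(t)\le t_2\Gamma(t_1)$ for $t\ge t_2$. In that case the price is at least $1/t_2-o(1)$.

Now consider stream 1. Its first $K$ draws agree with stream 0 except with probability $K^{-2}$, so the agent explores $tK+o(1)$ constructs in expectation. By Wald's identity its expected value is at most $(t+o(1))K^4$. An informed agent can explore $K-\lceil\sqrt K\rceil$ constructs and spend the rest on the best one, earning $(1-o(1))K^4$. So if $t\le t_2$, the price is again at least $1/t_2-o(1)$.

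By (2), the supremum of $1/t_2=1+qx'$ is $1+\beta$. □

**Proof of Proposition 1.** Use the same streams with $q=1/2$. At $t=2/(1+m)$,

$$\Gamma(t)=\frac{2m}{(1+m)(m+\nu)},$$

whose unique maximiser on $m\ge1$ is $\sqrt\nu$. Asymptotic optimality on stream 0 forces $t\to2/(1+\sqrt\nu)$. Stream 1 then gives price at least $1/t-o(1)$. □

## B RANDOM RESERVES

Fix the proposal order and put $L=\varepsilon K$. Let $V(b)$ be the agent's value when it explores $\lfloor K-b\rfloor$ constructs and allocates the rest optimally. Its repeat budget is then at least $b+L$.

**Lemma 4 (Two moments suffice).** *Let $B\ge1$ be an integer. Suppose a score on $S_{K-B}$ has value $v$ with total repeat effort at most $B$. Put $Z=(b+L)/B$. If a measure $\mu$ on $[0,B]$ satisfies $\int Z\,d\mu=1$ and $\int Z^2\,d\mu\le1$, then $\int V(b)\,d\mu\ge v$.*

*Proof.* Let the score be $a$ and its efforts $x$. For $b\le B$, the agent holds $S_{K-B}$ and can afford efforts $Zx$. Using the score $Za$ in (1),

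$$V(b)\ge2Z\,a^\top u-Z^2a^\top\Sigma a-\nu\sum_ia_i^2\frac{Z^2}{1+Zx_i}.$$

By Cauchy–Schwarz, $(1+Zx_i)(Z^2+Zx_i)\ge Z^2(1+x_i)^2$. Hence

$$\int\frac{Z^2}{1+Zx_i}\,d\mu\le\int\frac{Z^2+Zx_i}{(1+x_i)^2}\,d\mu\le\frac1{1+x_i}.$$

Integrating the first inequality proves the claim. □

**Proof of Theorem 2, upper bounds.** Let the clairvoyant explore $K-B$ constructs.

For (a), let $\mu$ have a unit atom at 0 and density $1/(b+L)$ on $[L,K]$. Its mass is $P(\varepsilon)$. If $B\le L$, then $V(0)\ge V_K^*$. If $B>L$, then

$$\int_{[0,B]}Z\,d\mu=\frac LB+\frac{B-L}B=1,$$

$$\int_{[0,B]}Z^2\,d\mu=\frac{L^2}{B^2}+\frac{(B+L)^2-4L^2}{2B^2}=1-\frac{(B-L)^2}{2B^2}.$$

So Lemma 4 applies. In both cases $\int V\,d\mu\ge V_K^*$, and drawing $b$ from $\mu/P(\varepsilon)$ gives the bound.

For (b), put mass 1 at 0 and mass $1/b$ at $b=1,\dots,K-1$. The atom at 0 handles $B=0$. For $B\ge1$, we have $\int_{[0,B]}Z\,d\mu=1$ and $Z\le1$ on $[0,B]$, so Lemma 4 applies. The total mass is at most $2+\ln K$. □

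**Proof of Proposition 2.** Put $b_0=\lfloor K/(4\chi)\rfloor$, and let the restricted clairvoyant explore $K-B$ constructs. On orders with $B>b_0$, Lemma 4 recovers its value from mass 1 at $b_0$ and mass $1/b$ at each integer $b_0<b<K$.

On the other orders its value is at most $\bar V$, the best value of a permitted score on $S_K$ with repeat budget $b_0$. Condition on the set $S_K$, which determines $\bar V$. Let $a$ and $x$ attain $\bar V$, and put $C=\Sigma+\nu\operatorname{diag}(1/(1+x_i))$. Optimal scaling and the cancellation bound give

$$a^\top u=a^\top Ca=\bar V,\qquad\sum_iC_{ii}a_i^2\le\chi\bar V.$$

The first $K-b_0$ constructs form a uniformly random subset of $S_K$. Its single and pairwise inclusion probabilities satisfy $r_1=1-b_0/K$ and $0\le r_1-r_2\le b_0/K$. Restricting $a$ and $x$ to this subset gives

$$\mathbb EV(b_0)\ge\{2r_1-r_2-(r_1-r_2)\chi\}\bar V\ge\Big(1-\frac{(1+\chi)b_0}K\Big)\bar V\ge\frac{\bar V}2.$$

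An additional mass of 2 at $b_0$ therefore covers these orders in expectation. The total mass is at most $4+\ln(4\chi)\le6+\ln\chi$. □

## C HIDDEN CANCELLATION

The construction has a sequence of levels of increasing value. Each becomes usable near a fixed time, provided that a hidden bit is *open*. Before that time the proposals reveal almost nothing about the bit.

**Parameters.** Put

$$d=\lceil K^{1/20}\rceil,\qquad\delta=d^{-1/3},\qquad\gamma=d^{-4},\qquad\zeta=d^{-1}.$$

Fix $\Lambda>2$ and $b_1\in(0,1)$. Choose $J\ge1$ and $b_1>\dots>b_J$ with

$$\Lambda^J\le K^{1/50},\qquad b_J\ge K^{-1/100},\qquad b_{j+1}\ge b_j/2\quad(j<J).$$

Then $J=O(\log K)$ and $J\delta/b_J\to0$. Put $b_{J+1}=4\delta$ and

$$\sigma_j^2=\nu\Lambda^{j-J-1}/K\quad(j\le J),\qquad\sigma_{J+1}^2=K^{-3/4}.$$

**Constructs.** Represent standardised variables by unit vectors. Each level $j\le J+1$ has a $d$-dimensional space $E_j$ and unit vectors $s_j,o_j,y_j$. These spaces and vectors are all mutually orthogonal. The outcome is $y=(J+1)^{-1/2}\sum_jy_j$.

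Fix a unit vector $e_j\in E_j$. If level $j$ is open ($\omega_j=1$), put $v_j=e_j$. If it is closed ($\omega_j=0$), put $v_j=\sqrt{1-\zeta^2}\,e_j+\zeta o_j$. The level has two *keys*,

$$F_j^\pm=\sqrt{1-\gamma^2-\sigma_j^2}\;s_j\pm(\gamma v_j+\sigma_jy_j).$$

Proposals are i.i.d. Each key has probability $d/K$. With probability $d/\{(1-b_j)K\}$, the proposal is a *control* for level $j$, namely a uniformly random unit vector in $E_j$. The remaining probability goes to a construct orthogonal to everything above.

The value is $(J+1)^{-1}\sum_jV_j$, where $V_j$ is the $R^2$ for $y_j$. We drop the common factor.

**Lemma 5 (Value of a level).**

*(a) If the copies of the keys of level $j\le J$ receive total effort $m_j$, then $V_j\le\Lambda^{j-J-1}m_j/K$.*

*(b) If $v_j$ is at distance at least $\zeta$ from the span of the controls held, then $V_j=O(K^{-1/4})$. This always applies to a closed level.*

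*(c) If level $k\le J$ is open, an informed agent has expected value at least $(1-o(1))\frac{\Lambda}{\Lambda+1}\Lambda^{k-J-1}b_k$. If level $J+1$ is open, it has expected value at least $1-o(1)$.*

*Proof.* For a score, let $D$ be its total coefficient on $F_j^+$ minus its total coefficient on $F_j^-$. Its covariance with $y_j$ is $D\sigma_j$. By Cauchy–Schwarz its error variance is at least $\nu D^2/m_j$, which proves (a). In (b), its variance is at least $(D\gamma\zeta)^2$, so $V_j\le\sigma_j^2d^{10}=O(K^{-1/4})$.

For (c), explore $\lceil(1-b_k+\delta)K\rceil$ constructs. By Chernoff bounds, with probability $1-o(1)$ they include both keys and $d$ controls $U_1,\dots,U_d$ of level $k$. Write $v_k=\sum_i\lambda_iU_i$.

If $n_i\in E_k$ is a unit normal to the other $d-1$ controls, then $|\lambda_i|\le1/|\langle n_i,U_i\rangle|$. Moreover $\Pr(|\langle n_i,U_i\rangle|\le t)\le t\sqrt d$. Thus all $|\lambda_i|\le d^2$ with probability at least $1-d^{-1/2}$.

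Spend $\delta K/d$ on each of these controls and $(b_k-3\delta)K/2$ on each key. The measured version of $(F_k^+-F_k^-)/2-\gamma\sum_i\lambda_iU_i$ equals $\sigma_ky_k$ plus an error of variance at most

$$\frac{\nu}{(b_k-3\delta)K}+\frac{\nu\gamma^2d^6}{\delta K}=\frac{(1+o(1))\,\nu}{(b_k-3\delta)K}.$$

A signal-to-noise ratio $R$ gives value $R/(1+R)$. For $k\le J$, the ratio is at least $(1-o(1))\Lambda^{k-J-1}b_k$, and $\Lambda^{k-J-1}b_k\le1/\Lambda$. For $k=J+1$, it tends to infinity. □

**Lemma 6 (The bits are hidden).** *Put $T_j=\lfloor(1-b_j-\delta)K\rfloor$. There is $\eta=O(J/d)$ with the following properties.*

*(a) If two bit patterns agree on levels $1,\dots,i$, where $i\le J$, the laws of the observations up to proposal $T_{i+1}$ are within $\eta$ in total variation.*

*(b) Except with probability $\eta$, every $v_j$ is at distance at least $\zeta$ from the span of the controls among the first $T_j$ proposals.*

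*Proof.* The expected number of level-$j$ controls by time $T_j$ is at most $(1-\delta)d$. The number exceeds $d-2$ with probability $\exp(-\Omega(d^{1/3}))$. It therefore suffices to consider the first $d-2$ controls of each level. We may reveal the type of every proposal, since the types do not depend on the bits.

The only observed correlations that depend on $\omega_j$ are $\pm\gamma\langle v_j,U\rangle$, for controls $U$ of level $j$. Orthonormalise the first $d-2$ controls. By rotation invariance, the resulting frame is uniformly distributed and independent of their Gram matrix. The coordinates of $e_j$ in this frame have the law of $d-2$ coordinates of a uniform unit vector in $\mathbb R^d$. That law is uniform on the unit ball of $\mathbb R^{d-2}$.

Closing the level shrinks this ball by the factor $\sqrt{1-\zeta^2}$. The total variation distance is therefore

$$1-(1-\zeta^2)^{(d-2)/2}\le d\zeta^2=1/d.$$

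The left side is also the probability that $e_j$ lies within $\zeta$ of the span of these controls. Summing over levels proves both claims. □

**Proof of Theorem 2, lower bounds.** Suppose an agent with budget $(1+\varepsilon)K\le2K$ always earns, in expectation, at least $r$ times the informed optimum. Say that it stops in *stage* $i$ if its number of explorations exceeds exactly $i$ of $T_1,\dots,T_{J+1}$. Let $\pi_i(\omega)$ be the probability of this event, and put $\ell_i=b_i+\varepsilon$. By Lemma 6(a), changing the bits after level $i$ changes $\pi_i$ by at most $\eta$.

In stage $i\ge1$, the repeat budget is at most $(\ell_i+\delta)K$. The expected number of key proposals is $O(Jd)$. Outside the event excluded in Lemma 6(b), each level after the stopping stage contributes $O(K^{-1/4})$.

Suppose the last open level of $\omega$ is $k\le J$. Apply Lemma 5 and divide by $\Lambda^{k-J-1}$ to obtain

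$$(1-o(1))\frac{r\Lambda}{\Lambda+1}b_k\le\sum_{i\ge k}\ell_i\pi_i(\omega)+\sum_{1\le i<k}\Lambda^{i-k}\ell_i\pi_i(\omega)+O(\delta).\tag{7}$$

The error term absorbs $\eta$, $Jd/K$ and $J\Lambda^JK^{-1/4}$. If instead level $J+1$ is open, it contributes at most 1, and the other levels together contribute at most $2/\Lambda$. Hence

$$(1-o(1))\,r\le\pi_{J+1}(\omega)+2/\Lambda+o(1).\tag{8}$$

Now draw the bits independently, opening level $j$ with probability $q_j$, where

$$q_1=1,\qquad q_j=1-\ell_j/\ell_{j-1}\quad(2\le j\le J+1).$$

Let $\mathbb E$ denote expectation under this law. Let $\mathbb E_k$ denote expectation when the bits before $k$ have this law, level $k$ is open and all later levels are closed.

The probability that $k$ is the last open level among the first $i$ telescopes to $q_k\ell_i/\ell_k$. Closing the levels after $i$ therefore gives

$$\mathbb E\pi_i\ge\sum_{k\le i}\frac{q_k\ell_i}{\ell_k}\,\mathbb E_k\pi_i-\eta.$$

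Summing over $i\ge1$,

$$\sum_{k\le J}\frac{q_k}{\ell_k}\sum_{i\ge k}\ell_i\,\mathbb E_k\pi_i+q_{J+1}\mathbb E_{J+1}\pi_{J+1}\le1+o(1).\tag{9}$$

For $1\le i<k\le J$, we have $\mathbb E_k\pi_i\le\mathbb E\pi_i+\eta$ and $\ell_i/\ell_k\le2^{k-i}$. Hence

$$\sum_{k\le J}\frac{q_k}{\ell_k}\sum_{1\le i<k}\Lambda^{i-k}\ell_i\,\mathbb E_k\pi_i\le\frac{2}{\Lambda-2}+o(1).\tag{10}$$

Take $\mathbb E_k$ in (7), multiply by $q_k/\ell_k$ and sum over $k\le J$. Add $q_{J+1}$ times the expectation of (8) under $\mathbb E_{J+1}$. The errors from (7) total $O(J\delta/b_J)=o(1)$. By (9) and (10),

$$(1-o(1))\,r\Big[\frac{\Lambda}{\Lambda+1}\sum_{k\le J}\frac{q_kb_k}{b_k+\varepsilon}+q_{J+1}\Big]\le1+\frac2{\Lambda-2}+\frac2\Lambda+o(1).\tag{11}$$

*Part (b).* Take $\varepsilon=0$, $\Lambda=4$, $J=\lfloor(\log_2K)/100\rfloor$ and $b_j=2^{-j}$ for $j\le J$. The bracket is at least $2J/5$, and the right side tends to $5/2$. So $1/r\ge J/7$ for large $K$.

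*Part (a).* For $0<\varepsilon<1$, take a fixed grid $1>b_1>\dots>b_J=\varepsilon$. Let $K\to\infty$ and then $\Lambda\to\infty$. The right side of (11) tends to 1, and $q_{J+1}\to1/2$. Now refine the grid, with $b_1\to1$. The bracket tends to

$$\frac1{1+\varepsilon}+\int_\varepsilon^1\frac{b\,db}{(b+\varepsilon)^2}+\frac12=1+\ln\frac{1+\varepsilon}{2\varepsilon}.$$

For $\varepsilon=1$, take $J=1$ and $b_1\to1$, so that the bracket tends to 1. In both cases the lower limit of the price is at least $P(\varepsilon)$, which matches Appendix B. □
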